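\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sep}{\mathcal{S}}
\newcommand{\SM}{\hat\mu_{SM}}
\newcommand{\IS}{\hat\mu_{IS}}
\newcommand{\indep}{\mathrel{\perp\mkern-10mu\perp}}

\title{Estimation in Causal Bandits using all separating sets at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of variables that separates the interventions of a Causal Bandit from its reward allows rewards to be pooled across arms. De Kroon, Belgrave and Mooij proved that each such set gives an unbiased estimator whose variance is at most that of the sample mean. There can be exponentially many separating sets, and which one is best depends on the unknown distribution. We construct one estimator that competes with all of them. It repeatedly exchanges groups of coordinates between pairs of observations and averages the resulting sample means. With $N$ observations and $T$ exchange steps it is exactly unbiased, and its variance is at most $1+3N^2/T$ times that of the best separating set. This holds for every sample size and every acyclic causal graph, with or without confounders. As $T\to\infty$ it dominates all separating sets under every convex loss. The gain over the best set can be arbitrarily large, while finding even an approximately best set is NP-hard. On finite domains the estimator also attains the Cram\'er--Rao bound of the underlying undirected model up to $O(N^{-2}+T^{-1})$.
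\end{abstract}

\section{Introduction}
The Causal Bandit problem of \citet{lattimore} has led to a large literature on sharing information between arms \citep{lu,bilodeau,liu,abouei}. An arm is an intervention on a causal model, and pulling it reveals other variables along with the reward $Y$. If some set $\mathbf S$ of these variables makes $Y$ independent of the arm, then every arm provides data about $\E[Y\mid\mathbf S]$.

\citet{dekroon} turned this into the \emph{information sharing estimator}, which needs no prior knowledge of any distribution. Their main result, Theorem 3.1 of that paper, concerns discrete variables, a binary reward and fixed numbers of samples per arm. It states that for any one separating set $\mathbf S$ the estimator is unbiased and has variance at most that of the sample mean.

This leaves the choice of $\mathbf S$ open. They show by example that the graph does not determine the best set. Their algorithms therefore go through the candidates and keep the one with the smallest estimated variance. The theorem does not cover the outcome of this selection, and the list of candidates can be long: $r$ parallel paths from the intervention to $Y$, with two variables on each, give $2^r$ minimal separating sets.

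We show that no selection is needed. We prove the following results.
\begin{itemize}
\item A single \emph{swap estimator} is unbiased and has variance within a factor $1+\varepsilon$ of that of the best full or partial separating set. It costs $\lceil 3N^2/\varepsilon\rceil$ graph traversals, regardless of the number of separating sets, the domain sizes and the distribution. Its limit dominates every separating set exactly, under every convex loss. The theorem of de Kroon et al.\ is a special case (Theorem~\ref{thm:main}).
\item The estimator takes an undirected graph as input. This graph can be read off the causal graph. Under faithfulness it is also determined by the separating sets and quadratically many further independence statements (Theorem~\ref{thm:causal}).
\item On finite domains the estimator is asymptotically optimal among all unbiased estimators in the model of that undirected graph. Positivity is not assumed, so perfect interventions are allowed (Theorem~\ref{thm:eff}).
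\item Selecting one set can lose an arbitrarily large factor in variance, and selecting well is NP-hard (Propositions~\ref{prop:gain} and~\ref{prop:hard}).
\end{itemize}
Like the theorem they strengthen, these results concern fixed sample sizes and correct independence information. We make no claim about regret.

\section{Preliminaries}
We first fix the graphical notions and the sampling model, and then review earlier work.

\subsection{Causal models and graphs}
We consider an acyclic structural causal model with endogenous variables $\mathbf V$ and context variables $\mathbf I$ that encode the interventions. Its graph $\mathcal G$ has directed edges for direct causes and bidirected edges for confounding, and no edge points into a context variable. Context variables have finite domains. The other variables take values in arbitrary standard Borel spaces. We write $\perp_{\mathcal G}$ for $d$-separation, $pa$ for parents, and $an$ for ancestors, counting each variable as its own ancestor.

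In statements about conditional independence, the context variables are given independent distributions with full support. Then $d$-separation implies conditional independence, by the directed global Markov property. The converse is \emph{faithfulness}, which we assume only where stated.

We call $Z\subseteq(\mathbf V\cup\I)\setminus\{Y\}$ a \emph{separating set of $\mathcal G$} if $(\I\setminus Z)\perp_{\mathcal G}Y\mid Z$. Because $Z$ may contain context variables, this includes the partial separating sets of \citet{dekroon}: a set $\mathbf S$ that separates only $\I'\subseteq\I$ from $Y$ corresponds to $Z=\mathbf S\cup(\I\setminus\I')$.

Our estimator works with an undirected graph $H$ on a set of variables $W\supseteq\I\cup\{Y\}$. For $C\subseteq W$, let $X_C$ be the values of the variables in $C$, and let $\partial C$ be the set of vertices outside $C$ that have a neighbor in $C$.

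\begin{definition}\label{def:markov}
$H$ is a \emph{Markov graph} if for each $C\subseteq W\setminus\I$ there is a kernel $q_C$ such that, under every sampled arm, the law of $X_C$ given $X_{W\setminus C}$ is $q_C(\cdot\mid X_{\partial C})$. We write $\Sep(H)$ for the family of sets $Z\subseteq W\setminus\{Y\}$ such that the component of $Y$ in $H-Z$ contains no context variable.
\end{definition}

This is the usual undirected Markov property, with the distribution of the arms left unconstrained.

\subsection{The estimation problem}
An arm is a value of $\I$. The dataset $\D$ consists of $N\ge2$ independent rows $X^1,\dots,X^N$. Row $i$ is drawn under an arm $\zeta^i$ that is fixed in advance, and it includes the context values $\zeta^i$. The reward $Y\in\mathbf V$ is real and has finite variance under each arm. We estimate $\mu=\E[Y\mid\I=\zeta]$ for an arm $\zeta$ that occurs $n\ge1$ times. With $w_i=\one\{\zeta^i=\zeta\}/n$, the sample mean is $\SM=\sum_iw_iY^i$.

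A set of variables $Z$ divides the rows into \emph{strata} according to the value of $X_Z$. Suppose that stratum $s$ has $N_s\ge1$ rows, of which $n_s$ belong to arm $\zeta$, and that its average reward is $\bar Y_s$. The information sharing estimator, in both its full and its partial form, is
\[
\IS(Z)=\sum_s\frac{n_s}{n}\,\bar Y_s .
\]
Note that $\IS(\I)=\SM$, and that $\I\in\Sep(H)$ for every $H$.

We write $A\preceq B$ if $\E[\ell(A)]\le\E[\ell(B)]$ for all convex $\ell:\mathbb R\to\mathbb R$. This implies equal means and $\V[A]\le\V[B]$. It also transfers every Chernoff bound from $B$ to $A$.

\subsection{Related work}
The closest result is Theorem 3.1 of \citet{dekroon}. Regret with a given separating variable is studied by \citet{lu}, and adaptation to whether that variable really separates by \citet{bilodeau} and \citet{liu}. \citet{abouei} treat best arm identification when its distribution is unknown. Each of these works uses one designated variable. \citet{lee} combine several estimators of an arm with weights obtained by bootstrapping.

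A second line of work describes asymptotic efficiency in graphical models, for causal DAGs \citep{rotnitzky,guo} and for general Markov models \citep{phung}. Our main bound is instead uniform over all distributions and sample sizes. \citet{teshima} recombine observations along a causal graph. They prove an excess risk bound for a method that introduces bias and has exponential worst-case cost.

A third line concerns log-linear models. There, conditioning on the clique counts gives the minimum variance unbiased estimator, which has a closed form in decomposable models; see \citet{mano} for a recent account. For positive distributions on finite domains, the mere existence of an estimator dominating all of $\Sep(H)$ therefore follows from the Lehmann--Scheff\'e theorem. The usual way to approximate it is a Markov chain on tables \citep{diaconis}, for which one needs connectivity and a bound on the mixing time.

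Our moves are taken from that literature. They are the quadratic moves of \citet{dobra} and \citet{geiger}, which connect all tables with the same clique counts only in decomposable models. In statistical physics they appear as the cluster moves of \citet{houdayer}. Averaging along a chain started at the observed data is used in survey sampling \citep{thompson}, and averaging over symmetries is analyzed by \citet{chen}. The duality argument in Lemma~\ref{lem:chain} follows \citet{kipnis}. What is new, to our knowledge, is that $O(N^2/\varepsilon)$ such moves suffice to compete with all separating sets, whether or not the chain has mixed.

\section{One estimator competes with every separating set}
We now define the estimator and state its guarantees. All proofs are in the appendix.

\subsection{The swap estimator}
Fix a graph $H$ and discard the variables outside $W$. For a pair of rows $e=\{i,j\}$, let $\Delta$ be the set of variables on which they disagree. A \emph{free cluster} is a connected component of the induced graph $H[\Delta]$ that contains no context variable. A \emph{swap of $e$} exchanges the values of the two rows on a union of free clusters, possibly empty. It changes neither $\Delta$ nor the arms of the rows.

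Start from $\D_0=\D$, and obtain $\D_{t+1}$ from $\D_t$ as follows.
\begin{enumerate}
\item Draw a pair of distinct rows uniformly at random.
\item Find its free clusters, and exchange each of them independently with probability $1/2$.
\end{enumerate}
The \emph{swap estimator} is
\[
\hat\mu_T=\frac1{T+1}\sum_{t=0}^{T}\SM(\D_t).
\]
A step takes one traversal of $H$. The chain does not depend on $\zeta$, so one run serves all arms.

The \emph{orbit} of $\D$ is the finite set of datasets that can be reached from it by sequences of swaps. On the orbit the chain is symmetric, irreducible and aperiodic. Hence $\hat\mu_T$ converges almost surely to the average of $\SM$ over the orbit, which we call $\hat\mu_\infty$.

\begin{theorem}\label{thm:main}
Let $H$ be a Markov graph. For all $N\ge2$, $n\ge1$ and $T\ge1$:
\begin{enumerate}
\item[(i)] $\hat\mu_T$ and $\hat\mu_\infty$ are unbiased for $\mu$, and $\hat\mu_T\preceq\SM$.
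\item[(ii)] $\hat\mu_\infty\preceq\IS(Z)$ for every $Z\in\Sep(H)$. More generally, $\hat\mu_\infty\preceq\sum_{Z\in\Sep(H)}c_Z\IS(Z)$ for all real constants $c_Z$ that sum to one.
\item[(iii)] The variance after $T$ steps satisfies
\begin{equation}\label{eq:main}
\V[\hat\mu_T]\le\Bigl(1+\frac{3N^2}{T}\Bigr)\min_{Z\in\Sep(H)}\V[\IS(Z)].
\end{equation}
\end{enumerate}
\end{theorem}

To recover the theorem of de Kroon et al., suppose we know only that $\I\indep Y\mid\mathbf S$. Let $H$ be the union of the complete graphs on $\I\cup\mathbf S$ and on $\mathbf S\cup\{Y\}$. If $C$ meets $\mathbf S$ then $\partial C=W\setminus C$, so Definition~\ref{def:markov} constrains only $C=\{Y\}$, where it is the given independence. A nontrivial swap either exchanges two whole rows of the same arm or exchanges two rewards within a stratum. Neither changes $\IS(\mathbf S)$. The proof of (ii) shows that $\hat\mu_\infty$ is also the orbit average of $\IS(\mathbf S)$, so $\hat\mu_\infty=\IS(\mathbf S)$. Their theorem now follows from (i), and from (ii) with $Z=\I$.

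The idea behind \eqref{eq:main} is that, for each $Z$, the difference $\SM-\IS(Z)$ is a sum of small terms, one for each pair of rows. Each term changes sign under a swap of its own pair. The chain averages out any such sum quickly, even if other functions of the data relax very slowly. The set $Z$ enters only in the analysis, so the same run works for all $Z$.

\subsection{Obtaining the undirected graph}
A set $A\supseteq\I\cup\{Y\}$ is \emph{ancestral} if $an(A)=A$. Its \emph{districts} are the connected components formed by the bidirected edges within $A$. Let $H_A$ be the graph on $A$ that joins two vertices whenever both lie in $B\cup pa(B)$ for some district $B$. Without confounders this is the moral graph.

Taking all variables for $A$ can lose separating sets, because parents of a common child become adjacent. Taking only the ancestors of $Y$ excludes the separating sets that contain other variables. The next theorem shows that this exclusion costs nothing.

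\begin{theorem}\label{thm:causal}
Let $H$ be either of the following graphs.
\begin{enumerate}
\item[(a)] $H=H_{W_0}$, where $W_0=\I\cup an(Y)$.
\item[(b)] Assuming faithfulness: $W$ is the union of $\I\cup\{Y\}$ and all inclusion-minimal separating sets of $\mathcal G$, and $H$ joins two variables if they are dependent given the rest of $W$.
\end{enumerate}
Then $H$ is a Markov graph, and for every separating set $Z$ of $\mathcal G$,
\[
\hat\mu_\infty\preceq\IS(Z),\qquad
\V[\hat\mu_T]\le\Bigl(1+\frac{3N^2}{T}\Bigr)\V[\IS(Z)].
\]
\end{theorem}

The graph in (a) is computed from $\mathcal G$ in polynomial time. The graph in (b) requires no edge orientations. It uses the list of separating sets and $\binom{|W|}2$ further independence statements.

\subsection{Comparison with all unbiased estimators}
Suppose now that the domains are finite. Fix $H$, a distribution for which $H$ is a Markov graph, and the fraction $\rho_\xi>0$ of rows given to each sampled arm $\xi$. Let $N$ range over the values for which all $\rho_\xi N$ are integers.

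\begin{theorem}\label{thm:eff}
There are constants $v^*\ge0$ and $K$, independent of $N$ and $T$, with the following properties. Any estimator that is unbiased whenever $H$ is a Markov graph has variance at least $v^*/N$ at the given distribution, and
\[
\V[\hat\mu_T]\le\frac{v^*}{N}+K\Bigl(\frac1{N^2}+\frac1T\Bigr).
\]
\end{theorem}

Thus $N\V[\hat\mu_T]\to v^*$ as soon as $N$ and $T/N$ tend to infinity. For a fixed distribution, slightly more than linear time is enough.

The optimality is relative to $H$. A causal graph may imply further constraints, but using them can be incompatible with never losing to the sample mean. Take $I\to Y\leftarrow B$ with binary variables, which implies $I\indep B$. In the submodel where $B$ is an independent fair coin, the sample mean is the unique minimum variance unbiased estimator, and every dataset can occur. So on this graph the only unbiased estimator whose variance never exceeds that of $\SM$ is $\SM$ itself.

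\section{Combining versus selecting separating sets}
\subsection{The gain can be arbitrarily large}
In the following example every single separating set is almost useless. Yet the swap estimator has the same order of variance as if all $N$ rows came from the arm of interest.

\begin{proposition}\label{prop:gain}
For each $d\ge2$ there is a model $I\to X_1\to\dots\to X_d\to Y$, with two arms, finite domains and a binary reward, in which $\V[\SM]=1/(4n)$ and
\[
\min_Z\V[\IS(Z)]\ge\frac{1-1/d}{4n},\qquad
\V[\hat\mu_T]\le\frac1N\quad\text{if }n\ge d\text{ and }T\ge3N^2 .
\]
The minimum is over all separating sets of the graph.
\end{proposition}

The model we construct is not faithful, but this is inessential. For fixed $n,N,T$ all the variances are continuous in the conditional probability tables, and faithful tables are dense \citep{meek}.

\subsection{Selecting a good set is hard}
The guarantee \eqref{eq:main} is obtained in polynomial time without identifying a good set. Identifying one is intractable, even when the distribution is known.

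\begin{proposition}\label{prop:hard}
For each constant $c\ge1$ the following problem is NP-hard. Given a causal DAG with in-degree at most two, its conditional probability tables, and the sample sizes in unary, find a separating set of the DAG whose variance $\V[\IS(Z)]$ is within a factor $c$ of the smallest among its separating sets.
\end{proposition}

\subsection{Some joint structure is necessary}
One might hope to replace the Markov graph by a bare list of statements $\I\indep Y\mid\mathbf S$. Without faithfulness, exact domination is then impossible already for two sets.

\begin{proposition}\label{prop:list}
Let $I,A,B,Y$ be binary, with one row from each arm. No estimator is unbiased and has variance at most $\min\{\V[\IS(\{A\})],\V[\IS(\{B\})]\}$ for all distributions that satisfy $I\indep Y\mid A$ and $I\indep Y\mid B$.
\end{proposition}

\section{Conclusion}
Information sharing does not require choosing a separating set. Averaging the sample mean over random swaps keeps it unbiased, comes within any prescribed factor of the best separating set in polynomial time, and can do far better than all of them. Two questions remain open: whether the factor $1+\varepsilon$ can be removed in polynomial time, and what survives when the arms are chosen adaptively or the graph is learned from the same data.

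\begin{thebibliography}{99}
\bibitem[Abouei et al.(2026)]{abouei} A.~M. Abouei, M.~Shahverdikondori, E.~Emamjomeh and N.~Kiyavash. Best arm identification with unknown post-action context distribution. arXiv:2611.33024, 2026.
\bibitem[Bilodeau et al.(2022)]{bilodeau} B.~Bilodeau, L.~Wang and D.~M. Roy. Adaptively exploiting $d$-separators with causal bandits. \emph{NeurIPS}, 2022.
\bibitem[Chen et al.(2020)]{chen} S.~Chen, E.~Dobriban and J.~H. Lee. A group-theoretic framework for data augmentation. \emph{JMLR} 21, 2020.
\bibitem[de Kroon et al.(2020)]{dekroon} A.~A.~W.~M. de Kroon, D.~Belgrave and J.~M. Mooij. Causal Bandits without prior knowledge using separating sets. arXiv:2009.07916, 2020.
\bibitem[Diaconis and Sturmfels(1998)]{diaconis} P.~Diaconis and B.~Sturmfels. Algebraic algorithms for sampling from conditional distributions. \emph{Ann. Statist.} 26, 1998.
\bibitem[Dinur and Steurer(2014)]{dinur} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. \emph{STOC}, 2014.
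\bibitem[Dobra(2003)]{dobra} A.~Dobra. Markov bases for decomposable graphical models. \emph{Bernoulli} 9, 2003.
\bibitem[Geiger et al.(2006)]{geiger} D.~Geiger, C.~Meek and B.~Sturmfels. On the toric algebra of graphical models. \emph{Ann. Statist.} 34, 2006.
\bibitem[Guo et al.(2022)]{guo} F.~R. Guo, E.~Perkovi\'c and A.~Rotnitzky. Variable elimination, graph reduction and efficient g-formula. arXiv:2202.11994, 2022.
\bibitem[Houdayer(2001)]{houdayer} J.~Houdayer. A cluster Monte Carlo algorithm for 2-dimensional spin glasses. \emph{Eur. Phys. J. B} 22, 2001.
\bibitem[Kipnis and Varadhan(1986)]{kipnis} C.~Kipnis and S.~R.~S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1986.
\bibitem[Lattimore et al.(2016)]{lattimore} F.~Lattimore, T.~Lattimore and M.~D. Reid. Causal bandits: learning good interventions via causal inference. \emph{NeurIPS}, 2016.
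\bibitem[Lee and Bareinboim(2019)]{lee} S.~Lee and E.~Bareinboim. Structural causal bandits with non-manipulable variables. \emph{AAAI}, 2019.
\bibitem[Liu et al.(2024)]{liu} Z.~Liu, I.~Attias and D.~M. Roy. Causal bandits: the Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. \emph{ICML}, 2024.
\bibitem[Lu et al.(2020)]{lu} Y.~Lu, A.~Meisami, A.~Tewari and W.~Yan. Regret analysis of bandit problems with causal background knowledge. \emph{UAI}, 2020.
\bibitem[Mano(2025)]{mano} S.~Mano. Direct sampling from conditional distributions by sequential maximum likelihood estimations. arXiv:2502.00812, 2025.
\bibitem[Meek(1995)]{meek} C.~Meek. Strong completeness and faithfulness in Bayesian networks. \emph{UAI}, 1995.
\bibitem[Phung and Shpitser(2026)]{phung} T.~Phung and I.~Shpitser. A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439, 2026.
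\bibitem[Richardson(2003)]{richardson} T.~Richardson. Markov properties for acyclic directed mixed graphs. \emph{Scand. J. Statist.} 30, 2003.
\bibitem[Rotnitzky and Smucler(2019)]{rotnitzky} A.~Rotnitzky and E.~Smucler. Efficient adjustment sets for population average treatment effect estimation in non-parametric causal graphical models. arXiv:1912.00306, 2019.
\bibitem[Teshima and Sugiyama(2021)]{teshima} T.~Teshima and M.~Sugiyama. Incorporating causal graphical prior knowledge into predictive modeling via simple data augmentation. arXiv:2103.00136, 2021.
\bibitem[Thompson(2006)]{thompson} S.~K. Thompson. Adaptive web sampling. \emph{Biometrics} 62, 2006.
\end{thebibliography}

\section*{Appendix}
\appendix
\section{Proofs of the theorems}
Throughout, $H$ is a Markov graph. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm on the space $L^2$ of square integrable functions of the dataset. Let $P=\binom N2$. For a pair $e$, let $\Pi_eg(\D)$ be the average of $g$ over all swaps of $e$ applied to $\D$. The transition operator of the chain is $Q=P^{-1}\sum_e\Pi_e$.

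For $C\subseteq W\setminus\I$, let $\tau_{e,C}$ be the involution that exchanges the $C$-coordinates of the two rows of $e$ if they agree on $\partial C$, and does nothing otherwise.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:swap}
Each $\tau_{e,C}$ acts on every dataset as a swap of $e$, and it preserves the law of $\D$. Each $\Pi_e$ is an orthogonal projection on $L^2$. If $h\circ\tau_{e,C}=-h$ for some $C$, then $\Pi_eh=0$.
\end{lemma}
\begin{proof}
Suppose the rows agree on $\partial C$, and let $\Delta$ be their disagreement set. No edge joins $C\cap\Delta$ to $\Delta\setminus C$, and $C$ contains no context variable. So $C\cap\Delta$ is a union of free clusters, and $\tau_{e,C}$ acts as a swap.

Condition on the coordinates outside $C$ in all rows. The blocks $X^i_C$ are then independent with laws $q_C(\cdot\mid X^i_{\partial C})$. Permuting blocks among rows that agree on $\partial C$ therefore preserves the law of $\D$.

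Next fix $\Delta$, and let $E_\Delta$ be the event that the rows of $e$ disagree exactly on $\Delta$. If $C$ is a union of free clusters of $\Delta$, then $\partial C\cap\Delta=\emptyset$. On $E_\Delta$, the maps $\tau_{e,C}$ for these $C$ are exactly the swaps of $e$. They form a finite group of measure-preserving maps of $E_\Delta$, and averaging over such a group is an orthogonal projection. The events $E_\Delta$ partition the sample space, so $\Pi_e$ is an orthogonal projection.

Finally, $\tau_{e,C}$ permutes the finite set over which $\Pi_e$ averages. Hence $\Pi_eh=\Pi_e(h\circ\tau_{e,C})=-\Pi_eh$.
\end{proof}

It follows that $Q$ is self-adjoint with spectrum in $[0,1]$. Since $Q1=1$, every $\D_t$ has the same law as $\D$. The next lemma takes the place of a mixing time bound.

\begin{lemma}\label{lem:chain}
Suppose $\SM-\mu=u+\sum_eh_e$, where $u,h_e\in L^2$ and $\Pi_eh_e=0$ for every pair $e$. Then
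\[
\V[\hat\mu_T]\le\|u\|^2+\frac{3P}{T}\sum_e\|h_e\|^2 .
\]
\end{lemma}
\begin{proof}
Put $f=\SM-\mu$. Let $J$ be the distance between two independent uniform elements of $\{0,\dots,T\}$, and let $F(\lambda)=\E[\lambda^J]$. By stationarity,
\[
\V[\hat\mu_T]=\frac1{(T+1)^2}\sum_{k,l=0}^T\langle f,Q^{|k-l|}f\rangle=\langle f,F(Q)f\rangle .
\]

We first bound $F$ on $[0,1]$. We have $\mathbb P[J=0]=1/(T+1)$, and $\mathbb P[J=j]=2(T+1-j)/(T+1)^2$ for $1\le j\le T$. The ratio $R(j)=\mathbb P[J>j]/\mathbb P[J=j]$ equals $T$ at $j=0$ and $(T-j)/2$ for $j\ge1$, so it is decreasing. Moreover
\[
\E[R(J)]=\E[J]=\frac{T(T+2)}{3(T+1)}\ge\frac T3 .
\]
Two nonincreasing functions of $J$ have nonnegative covariance. Therefore
\[
1-F(\lambda)=(1-\lambda)\sum_{j=0}^T\lambda^j\,\mathbb P[J>j]=(1-\lambda)\,\E[\lambda^JR(J)]\ge\frac T3(1-\lambda)F(\lambda),
\]
that is, $F(\lambda)\le(1+\frac T3(1-\lambda))^{-1}$.

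Let $g=(1+\frac T3(1-Q))^{-1}f$ and $b=\langle f,g\rangle$. The spectral theorem gives $\V[\hat\mu_T]\le b$. Since each $1-\Pi_e$ is an orthogonal projection,
\[
b=\|g\|^2+\frac{T}{3P}\sum_e\|(1-\Pi_e)g\|^2 .
\]
On the other hand, $\Pi_eh_e=0$ and the Cauchy--Schwarz inequality give
\[
b=\langle u,g\rangle+\sum_e\langle h_e,(1-\Pi_e)g\rangle
\le\Bigl(\|u\|^2+\frac{3P}T\sum_e\|h_e\|^2\Bigr)^{1/2}\,b^{1/2}.
\]
The claim follows.
\end{proof}

Every separating set supplies such a decomposition. For a set of variables $Z$ and a pair $e=\{i,j\}$, define
\[
h^Z_e=\begin{cases}(w_i-w_j)(Y^i-Y^j)/N_s&\text{if $i$ and $j$ lie in the same stratum $s$,}\\0&\text{otherwise.}\end{cases}
\]
These functions are in $L^2$ because $Y$ has finite variance.

\begin{lemma}\label{lem:pairs}
\begin{enumerate}
\item[(a)] For every $Z$ we have $\SM-\IS(Z)=\sum_eh^Z_e$.
\item[(b)] Suppose that, given $X^1_Z,\dots,X^N_Z$, the rewards are independent, and identically distributed within each stratum. Then $\sum_e\|h^Z_e\|^2\le2\,\V[\IS(Z)]$.
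\item[(c)] If $Z\in\Sep(H)$, then the hypothesis of (b) holds, and $\Pi_eh^Z_e=0$ for every $e$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Within a stratum $s$,
\[
\frac1{N_s}\sum_{\{i,j\}\subseteq s}(w_i-w_j)(Y^i-Y^j)=\sum_{i\in s}w_iY^i-\frac{n_s}n\bar Y_s .
\]
Now sum over the strata.

(b) Condition on $X^1_Z,\dots,X^N_Z$, and let $\sigma_s^2$ be the conditional variance of a reward in stratum $s$. That stratum has $n_s(N_s-n_s)$ pairs with $w_i\ne w_j$. For each of them, $h_e^Z$ has conditional second moment $2\sigma_s^2/(n^2N_s^2)$. Since $n_s$ is an integer, $n_s(N_s-n_s)/N_s\le n_s\le n_s^2$. Hence
\[
\sum_e\|h^Z_e\|^2=2\,\E\sum_s\frac{n_s(N_s-n_s)\sigma_s^2}{n^2N_s^2}\le2\,\E\sum_s\frac{n_s^2\sigma_s^2}{n^2N_s}.
\]
The last sum is the conditional variance of $\IS(Z)$, so its expectation is at most $\V[\IS(Z)]$.

(c) Let $C$ be the component of $Y$ in $H-Z$. Then $C\cap\I=\emptyset$ and $\partial C\subseteq Z\subseteq W\setminus C$. Under every arm, the law of $Y$ given $X_Z$ is thus a marginal of $q_C(\cdot\mid X_{\partial C})$. This gives the hypothesis of (b).

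The map $\tau_{e,C}$ leaves all strata unchanged. If the rows of $e$ share a stratum, they agree on $\partial C$, and $\tau_{e,C}$ exchanges their rewards. If they do not, $h_e^Z$ vanishes both before and after the map. In either case $h^Z_e\circ\tau_{e,C}=-h^Z_e$, and Lemma~\ref{lem:swap} applies.
\end{proof}

We can now prove the theorem. The estimator $\hat\mu_T$ is an average of variables that are each distributed as $\SM$. So it is unbiased, and $\hat\mu_T\preceq\SM$ by Jensen's inequality.

For $g\in L^2$, let $\bar g$ be its orbit average. Then $Q^tg\to\bar g$ pointwise, because the chain on each orbit is finite, symmetric, irreducible and aperiodic. The spectrum of $Q$ lies in $[0,1]$, so $Q^tg$ also converges in $L^2$, and therefore $\E[\bar g]=\E[g]$. In particular $\hat\mu_\infty$ is unbiased, which completes (i).

For convex $\ell\ge0$, Fatou's lemma and Jensen's inequality give
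\[
\E[\ell(\bar g)]\le\liminf_t\E[\ell(Q^tg)]\le\E[\ell(g)].
\]
Subtracting a supporting line extends this to all convex $\ell$, so $\bar g\preceq g$. An orbit is a disjoint union of sets over which $\Pi_e$ averages, so $\Pi_eh=0$ implies $\bar h=0$. By Lemma~\ref{lem:pairs}, the orbit average of $\IS(Z)$ is thus $\hat\mu_\infty$ for every $Z\in\Sep(H)$. The same is then true of any affine combination of these estimators, which proves (ii).

Finally, let $Z\in\Sep(H)$. By (ii), $\IS(Z)$ has mean $\mu$. Apply Lemma~\ref{lem:chain} with $u=\IS(Z)-\mu$ and $h_e=h^Z_e$. Together with Lemma~\ref{lem:pairs} this gives
\begin{equation}\label{eq:sixP}
\V[\hat\mu_T]\le(1+6P/T)\,\V[\IS(Z)].
\end{equation}
Since $6P\le3N^2$, this proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:causal}}
We first show that enlarging a separating set never helps.

\begin{lemma}\label{lem:nested}
If $Z\in\Sep(H)$ and $Z\subseteq Z'\subseteq W\setminus\{Y\}$, then $Z'\in\Sep(H)$ and $\IS(Z)\preceq\IS(Z')$.
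\end{lemma}
\begin{proof}
The first claim is immediate, so by transitivity we may assume $Z'=Z\cup\{v\}$. Let $y$ be the vector of rewards, and let $M_Z$ be the $N\times N$ matrix that averages within $Z$-strata. Then $\IS(Z)=w^\top M_Zy$ and $M_ZM_{Z'}=M_{Z'}M_Z=M_Z$.

Let $C$ be the component of $Y$ in $H-Z$. Draw a permutation matrix $\pi$ uniformly among those that map each $Z$-stratum to itself, and apply it to the $C$-coordinates of the rows. As in Lemma~\ref{lem:swap}, the new dataset has the law of $\D$. On the new dataset, $\IS(Z')$ equals $w^\top M_{Z'}\pi y$ if $v\notin C$. If $v\in C$, the $Z'$-strata move together with the rewards, and it equals $w^\top\pi M_{Z'}y$. Since $\E[\pi\mid\D]=M_Z$, both expressions have conditional mean $w^\top M_Zy$ given $\D$. Jensen's inequality completes the proof.
\end{proof}

The graph $H_A$ is the augmented graph of \citet{richardson}: it joins two vertices exactly when they are connected within $A$ by a path whose inner vertices are all colliders. His separation theorem states that, for disjoint sets $B_1,B_2,Z$ with $an(B_1\cup B_2\cup Z)=A$,
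\begin{equation}\label{eq:rich}
B_1\perp_{\mathcal G}B_2\mid Z\quad\Longleftrightarrow\quad Z\text{ separates }B_1\text{ from }B_2\text{ in }H_A .
\end{equation}

Let $A$ be ancestral and $C\subseteq A\setminus\I$. By \eqref{eq:rich} and the directed global Markov property, $X_C$ is independent of $X_{A\setminus(C\cup\partial C)}$ given $X_{\partial C}$. Each arm has positive probability and is determined by $X_{A\setminus C}$. Hence $H_A$ is a Markov graph.

\emph{Part (a).} Let $Z$ be a separating set of $\mathcal G$, and put $A=an(\I\cup\{Y\}\cup Z)$. By \eqref{eq:rich}, $Z\in\Sep(H_A)$. If $A\ne W_0$, let $v$ be the last vertex of $A\setminus W_0$ in a topological order. Since $W_0$ is ancestral, $v$ has no child in $A$. So $v$ belongs to $B\cup pa(B)$ only for its own district $B$, and its neighbors in $H_A$ are pairwise adjacent. A path from $Y$ to a context variable can therefore skip $v$, which shows that $Z\setminus\{v\}\in\Sep(H_A)$. Lemma~\ref{lem:nested} gives $\IS(Z\setminus\{v\})\preceq\IS(Z)$.

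The set $A\setminus\{v\}$ is ancestral, and $H_{A\setminus\{v\}}$ is a subgraph of $H_A$. Thus $Z\setminus\{v\}\in\Sep(H_{A\setminus\{v\}})$, and we can repeat the step until the ancestral set is $W_0$. We obtain
\begin{equation}\label{eq:reduce}
Z\cap W_0\in\Sep(H_{W_0}),\qquad\IS(Z\cap W_0)\preceq\IS(Z).
\end{equation}
Theorem~\ref{thm:main} now gives (a).

\emph{Part (b).} By \eqref{eq:rich}, the separating sets of $\mathcal G$ contained in $W_0$ are exactly the members of $\Sep(H_{W_0})$. By \eqref{eq:reduce}, all minimal separating sets are among them, so $W\subseteq W_0$. Whenever $\I\cup\{Y\}\subseteq B_1\cup B_2\cup Z\subseteq W_0$, the ancestral set in \eqref{eq:rich} is $W_0$. For such sets, faithfulness makes conditional independence equivalent to separation in $H_{W_0}$.

In particular, $H$ joins two vertices exactly when $H_{W_0}$ has a path between them with no inner vertex in $W$. Separation among subsets of $W$ is therefore the same in $H$ and in $H_{W_0}$. Applying this to $C$, its boundary in $H$ and the rest of $W$ shows that $H$ is a Markov graph. It also shows that each minimal separating set belongs to $\Sep(H)$.

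Given any separating set $Z$, choose a minimal one $Z_0\subseteq Z\cap W_0$. Then $\IS(Z_0)\preceq\IS(Z)$, by Lemma~\ref{lem:nested} for $H_{W_0}$ and by \eqref{eq:reduce}. Apply Theorem~\ref{thm:main} to $H$ and $Z_0$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}
Let $p_\xi$ be the probability mass function of a row under arm $\xi$. For a configuration $x$ of $W$ with context $\xi$, put $m(x)=\rho_\xi p_\xi(x)$, with $m(x)=0$ if $\xi$ is not sampled. Write $(x,x')\sim(y,y')$ if a swap turns the first pair of rows into the second. Then $H$ is a Markov graph if and only if
\begin{equation}\label{eq:binom}
m(x)m(x')=m(y)m(y')\qquad\text{whenever }(x,x')\sim(y,y').
\end{equation}
For necessity, use $m(x)=m(x_{W\setminus C})\,q_C(x_C\mid x_{\partial C})$ with $C$ the exchanged set. For sufficiency, fix $C$ and $x_{\partial C}$, and view $m$ as a matrix indexed by $x_C$ and by the remaining coordinates. Since $\tau_{e,C}$ acts as a swap, \eqref{eq:binom} makes all its $2\times2$ minors vanish. Its rank is then at most one, which provides $q_C(\cdot\mid x_{\partial C})$.

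Let $\Omega$ be the support of $m$. By \eqref{eq:binom}, swaps preserve $\Omega^2$. Let $\mathcal L$ be the space of functions $\phi:\Omega\to\mathbb R$ such that
\[
\phi(x)+\phi(x')=\phi(y)+\phi(y')\qquad\text{whenever }(x,x')\sim(y,y')\text{ in }\Omega^2 .
\]
Put $\psi(x)=\one\{x_\I=\zeta\}(x_Y-\mu)/\rho_\zeta$, so that $\SM-\mu=N^{-1}\sum_i\psi(X^i)$. Let $\phi$ be the orthogonal projection of $\psi$ onto $\mathcal L$ in $L^2(m)$, and define
\[
r=\psi-\phi,\qquad v^*=\sum_xm(x)\phi(x)^2 .
\]
The indicators of the arms lie in $\mathcal L$ and are orthogonal to $\psi$. Hence $\phi$ has mean zero under each arm.

\emph{Lower bound.} Define $p^\theta_\xi\propto p_\xi e^{\theta\phi}$ on $\Omega$, and zero elsewhere. These laws satisfy \eqref{eq:binom}, because $\phi\in\mathcal L$ and swaps preserve both $\Omega^2$ and the arms. At $\theta=0$ the score of the dataset is $\sum_i\phi(X^i)$, which has variance $Nv^*$. The derivative of the target mean is $\sum_xm(x)\psi(x)\phi(x)=v^*$. An unbiased estimator of finite variance thus has covariance $v^*$ with the score. By Cauchy--Schwarz, its variance is at least $v^*/N$.

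\emph{Upper bound.} The vector $(m(x)r(x))_{x\in\Omega}$ is orthogonal to $\mathcal L$ in the Euclidean inner product. By the definition of $\mathcal L$, it is a finite sum
\[
mr=\sum_lc_l\,(\delta_{x_l}+\delta_{x'_l}-\delta_{y_l}-\delta_{y'_l}),\qquad(x_l,x'_l)\sim(y_l,y'_l)\text{ in }\Omega^2 .
\]
Define $k(z,z')=k_0(z,z')+k_0(z',z)$, where
\[
k_0(z,z')=\sum_lc_l\,\frac{\one\{(z,z')=(x_l,x'_l)\}-\one\{(z,z')=(y_l,y'_l)\}}{m(x_l)m(x'_l)} .
\]
The kernel $k$ is bounded, symmetric and independent of $N$. It sums to zero over each equivalence class of $\sim$. By \eqref{eq:binom}, it satisfies $\sum_{z'}k(z,z')m(z')=r(z)$.

For $e=\{i,j\}$ let $h_e=k(X^i,X^j)/N^2$. Then $\Pi_eh_e=0$ and $\sum_e\|h_e\|^2=O(N^{-2})$. Put $k_\xi(z)=\sum_{z'}k(z,z')p_\xi(z')$. By \eqref{eq:binom}, $k$ has mean zero for two independent rows from any two arms, equal or not. Its Hoeffding decomposition therefore reads
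\[
k(X^i,X^j)=k_{\zeta^j}(X^i)+k_{\zeta^i}(X^j)+R_{ij},
\]
where $R_{ij}$ is bounded and has mean zero given either one of the two rows. The $R_{ij}$ are orthogonal to each other and to all functions of a single row. Since $\sum_{j\ne i}k_{\zeta^j}=Nr-k_{\zeta^i}$, we get
\[
u:=\SM-\mu-\sum_eh_e=\frac1N\sum_i\Bigl(\phi(X^i)+\frac{k_{\zeta^i}(X^i)}N\Bigr)-\frac1{N^2}\sum_{i<j}R_{ij}.
\]
The terms of the first sum are independent and centered, so $\|u\|^2=v^*/N+O(N^{-2})$. Lemma~\ref{lem:chain} adds $(3P/T)\,O(N^{-2})=O(1/T)$. \qed

\section{Proofs of the propositions}
\subsection{Proof of Proposition~\ref{prop:gain}}
Under both arms $I\in\{0,1\}$, let $U$ be uniform on $\{1,\dots,d\}$, let $Y$ be an independent fair bit, and set
\[
X_k=\bigl(U,\ I\,\one\{U>k\},\ Y\,\one\{U<k\}\bigr),\qquad k=1,\dots,d .
\]
This is a Markov chain. To pass from $X_k$ to $X_{k+1}$, copy all coordinates, erase the second if $U=k+1$, and put a fresh fair bit in the third if $U=k$. The reward is the third coordinate after one more step from $X_d$. The graph $H$ is the path, and the separating sets are the nonempty subsets of $\{I,X_1,\dots,X_d\}$.

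By Lemma~\ref{lem:nested}, it suffices to prove the lower bound for singletons. The set $\{I\}$ gives $\SM$, whose variance is $1/(4n)$. For $\{X_k\}$, a stratum with $U>k$ contains only one arm, and a stratum with $U<k$ has a constant reward. So $\IS(\{X_k\})$ equals $\sum_{i:U^i\ne k}w_iY^i$ plus a function of the rows with $U^i=k$. Given $U^1,\dots,U^N$ these two parts are independent. The expected conditional variance of the first is $(1-1/d)/(4n)$.

For the upper bound, consider stratification by $U$. Two rows that differ in both arm and reward agree on $X_k$ exactly when both have $U=k$. Their stratum then consists of all rows with $U=k$. Hence $h_e^{\{U\}}=\sum_kh_e^{\{X_k\}}$, and $\Pi_eh^{\{U\}}_e=0$. The hypothesis of Lemma~\ref{lem:pairs}(b) holds for $U$, and $\IS(\{U\})$ has mean $1/2=\mu$. So \eqref{eq:sixP} holds with $Z=\{U\}$.

Given $N_s$, the count $n_s$ is hypergeometric, with
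\[
\E[n_s^2\mid N_s]=N_s\frac nN+N_s(N_s-1)\frac{n(n-1)}{N(N-1)} .
\]
There are at most $d$ strata, and $\sum_s(N_s-1)\le N-1$. For $n\ge d$ this gives
\[
\V[\IS(\{U\})]=\frac1{4n^2}\,\E\sum_s\frac{n_s^2}{N_s}\le\frac{d+n-1}{4nN}\le\frac1{2N}.
\]
If $T\ge3N^2$, then \eqref{eq:sixP} yields $\V[\hat\mu_T]\le1/N$. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}
Let $B_1,\dots,B_r$ be nonempty subsets of $[q]=\{1,\dots,q\}$, with $q\ge2$. A hitting set is a subset of $[q]$ that meets each $B_j$. Finding a smallest one is equivalent to set cover, and is NP-hard to approximate within any constant factor \citep[see][]{dinur}.

Build a DAG with a path $I\to U\to M_1\to\dots\to M_r\to Y$. For each $j$, add a directed path from $I$ to $M_j$ whose inner vertices are new variables $X_{j,u}$, one for each $u\in B_j$. Add all edges $U\to X_{j,u}$. Every in-degree is at most two.

Take two arms, $N=q^2$ and $n=1$. Let $U$ be uniform on $[q]$, each $M_j$ uniform on $[2N]$, and $Y$ a fair bit. Let $X_{j,u}$ be uniform on $[2N]$ if $U=u$, and zero otherwise. All these draws are independent, and the tables have polynomial size. If $N_*$ is the size of the stratum of the single row from arm $\zeta$, then $4\V[\IS(Z)]=\E[1/N_*]$.

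For a separating set $Z$, put $\Lambda(Z)=[q]$ if $Z$ contains $I$ or some $M_j$. Otherwise put $\Lambda(Z)=\{u:X_{j,u}\in Z\text{ for some }j\}$. Since $Z$ blocks every directed path from $I$ to $Y$, the set $\Lambda(Z)$ is a hitting set. Suppose the row from arm $\zeta$ has $U\in\Lambda(Z)$. Then either $I\in Z$, or one of its $Z$-coordinates is uniform on $[2N]$ independently of the other rows. In both cases $N_*=1$ with probability at least $1/2$. Thus
\[
4\V[\IS(Z)]\ge\frac{|\Lambda(Z)|}{2q}.
\]

Conversely, let $\Lambda$ be a smallest hitting set, and let $Z^*$ consist of $U$ and all $X_{j,u}$ with $u\in\Lambda$. In the moral graph with $Z^*$ removed, $I$ reaches only the vertices that precede the first removed vertex on each added path. So $Z^*$ is separating. Given that the row from arm $\zeta$ has $U=u\notin\Lambda$, its stratum consists of all rows with $U=u$. Then $N_*-1$ is binomial with parameters $N-1$ and $1/q$, and the conditional mean of $1/N_*$ is at most $q/N=1/q$. Hence
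\[
4\V[\IS(Z^*)]\le\frac{|\Lambda|+1}q\le\frac{2|\Lambda|}q .
\]
A set $Z$ within a factor $c$ of the optimum therefore yields a hitting set of size at most $4c|\Lambda|$. \qed

\subsection{Proof of Proposition~\ref{prop:list}}
Suppose $g$ is such an estimator. Write $(A,B,Y)$ for the row from arm $\zeta$ and $(A',B',Y')$ for the other row. We first determine $g$ by considering distributions in which $A,B,A',B'$ are constants.

If $A=A'$ or $B=B'$, let $Y$ and $Y'$ be Bernoulli with a common unknown mean in $(0,1)$. Both independences hold, and one of the two information sharing estimators is $(Y+Y')/2$. By the Lehmann--Scheff\'e theorem this is the unique minimum variance unbiased estimator in this family, so $g$ equals it.

If $A\ne A'$ and $B\ne B'$, each of $A$ and $B$ determines the arm. Both independences then hold with unrelated means for $Y$ and $Y'$, and the same argument gives $g=Y$. Thus, on every dataset,
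\[
g=Y+\tfrac12(Y'-Y)\,\one\{A=A'\text{ or }B=B'\}.
\]

Now let $A,B$ be independent fair bits and $Y=A\oplus B$. In the other arm, let $A'=B'$ be a fair bit and $Y'$ an independent fair bit. In both arms the reward is fair given either single variable, so both independences hold. The variable $Y'-Y$ has mean zero given $A=A'$, and also given $B=B'$. The intersection of these two events has probability $1/4$, and on it $Y=0$ while $Y'$ is fair. By inclusion--exclusion, $g$ has bias $-\frac12\cdot\frac14\cdot\frac12=-\frac1{16}$, a contradiction. \qed

\end{document}
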